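\documentclass[final,3p,times]{elsarticle}
\usepackage{amsfonts}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\UB}{\overline{\Pi}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\done}{\ \rule{2mm}{2mm}\par\medskip}

\begin{document}
\begin{frontmatter}
\title{The Approximability of Shelflisting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finding a most profitable shelflisting is NP-hard when consumers apply
successive choice, even if they all read the shelf in the same direction and
have top cycles of size at most four. For every fixed bound $t$ on the size of
the top cycles, we characterize the fraction of the optimal profit that can be
secured in polynomial time. Our algorithms are unconditional. The matching
hardness results rest on the Unique Games Conjecture, a proof of which was
announced in 2026. For $t=4$ the threshold is exactly $1/8$, whether the shelf
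is read in one direction or in both. With one direction it is
$(6/e+o(1))/t!$ as $t$ grows, and a second direction asymptotically lowers it
by less than five percent. With two directions, the threshold is $1/2$ for
$t=3$ and for satisficing consumers.\medskip\newline
\textit{JEL} Classification Number: C61; D01; D03; D11; D20
\end{abstract}
\end{frontmatter}

\section{Introduction}

Two lines of research meet in the question of how products should be ordered
on a shelf. One of them belongs to choice theory and describes consumers whose
decisions depend on the order in which they see the alternatives (cf. Simon,
1955; Rubinstein and Salant, 2006; Salant, 2011). The other belongs to computer
science and asks how well a single linear order can meet many conflicting local
requirements (cf. Opatrny, 1979; Guruswami et al., 2011; Makarychev, 2026).

We start from the product arrangement problem (\textsc{PA}) of Yang and
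Dimitrov (2016). A shelf designer lists his products so as to maximize his
profit from a given set of buyers, each of whom reads the list from one of its
two ends. In the single-entrance version (\textsc{SE-PA}) everybody starts from
the left. Let $t$ bound the size of the top cycles in the buyers' preferences.
Yang and Dimitrov show that, under successive choice, \textsc{SE-PA} is easy for
$t=3$ and NP-hard for $t=4$ (their Theorems 6 and 7). They also show that
\textsc{PA} is NP-hard for $t=3$ and for satisficing buyers. These results
concern exact optimization and leave open whether the designer can come
arbitrarily close to the optimum. We know of no later work on this question.

We determine how close he can come. Call $\rho$ the \textit{approximation
threshold} of a problem if, for every $\varepsilon>0$, a fraction
$\rho-\varepsilon$ of the optimum can be guaranteed in polynomial time, whereas
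guaranteeing $\rho+\varepsilon$ is UG-hard. Here ``UG-hard'' means hard by a
reduction from \textsc{Unique Games}, and thus NP-hard under the Unique Games
Conjecture of Khot (2002). A proof of this conjecture was announced in a
preprint by OpenAI (2026); with that theorem, ``UG-hard'' can be read as
``NP-hard'' throughout.

For each fixed $t\geq4$, the thresholds of \textsc{SE-PA} and \textsc{PA} under
successive choice are the limiting values $\alpha_t$ and $\beta_t$ of two
explicit zero-sum games (Theorems 1 and 3). At $t=4$ both equal $1/8$
(Theorem 4). Thus a fourth top favorite product takes a designer with a single
entrance from the full optimum down to one eighth of it. For large $t$ we find
the exact asymptotics
\[
\alpha_t=\Big(\frac{6}{e}+o(1)\Big)\frac{1}{t!},
\]
and we locate $\beta_t$ asymptotically within five percent of this value
(Theorem 5). A simple rule attains the constant $6/e$: set each product aside
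with probability $1/t$, list the others in random order, and append those set
aside in order of increasing profit. The two remaining hard cases of Yang and
Dimitrov have threshold $1/2$ (Theorems 2 and 4). Finally, without using the
Unique Games Conjecture, we show that any constant ratio above $2/3$ is NP-hard
for \textsc{SE-PA} with $t=4$ and only two profit values (Theorem 6). Table 1
collects the thresholds.

\begin{table}[tbp]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & Satisficing & \multicolumn{4}{c|}{Successive choice}\\ \cline{3-6}
Problem & choice & $t=3$ & $t=4$ & fixed $t$ & $t\to\infty$\\ \hline
\textsc{PA} & $1/2$ & $1/2$ & $1/8$ & $\beta_t$ & $2.10<t!\,\beta_t<2.21$\\ \hline
\textsc{SE-PA} & $1$ & $1$ & $1/8$ & $\alpha_t$ & $t!\,\alpha_t\to6/e=2.207\ldots$\\ \hline
\end{tabular}
\end{center}
\caption{Approximation thresholds, with hardness understood as UG-hardness. The
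two entries equal to $1$ are the exactly solvable cases of Yang and Dimitrov
(2016).}
\end{table}

The closest hardness result is that of Guruswami et al. (2011), by which it is
UG-hard to beat a uniformly random order in any ordering constraint
satisfaction problem. It does not settle our problem. Profits are attached to
the products themselves, and the designer can exploit their ranking: a uniformly
random list guarantees only $2/t!$, which is $1/12$ for $t=4$. We adapt their
reduction to show that this ranking is essentially all he can exploit. On the
algorithmic side, passing a known order through a random shuffle is the method
of Makarychev (2012, 2026), and the relevant shuffles were classified by Jacka
and Warren (2007) (see also Gnedin and Olshanski, 2006). These tools leave an
optimization over shuffles with arbitrarily many blocks. Its asymptotic
solution, by a potential function argument, is the main new technical step.

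Section 2 recalls the model and introduces shuffles. Section 3 defines the two
games and derives the algorithms. Section 4 states the reduction from
\textsc{Unique Games} and applies it to satisficing choice, and Section 5 treats
successive choice. Two technical lemmas are proved in the Appendix.

\section{Lists, choices, and shuffles}

The model is that of Yang and Dimitrov (2016). We write $[N]=\{1,\ldots,N\}$.

\head{Products and preferences}\medskip

A \textit{list} over a finite set is a left-to-right arrangement of its
elements. The \textit{pattern} of distinct elements $(x_1,\ldots,x_s)$ in a list
is the permutation of $[s]$ recording the order in which they appear. There is a
set $P$ of $n$ products and a set $B$ of buyers. A buyer $b$ has a
\textit{tournament preference} $\succ_b$, that is, a complete and asymmetric
relation on $P$. Its \textit{top cycle} $TC(\succ_b)$ is the smallest nonempty
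set whose members are preferred to all other products, and these members are her
\textit{top favorite} products. The tournament on a top cycle is strongly
connected, so its size is either $1$ or at least $3$.

\head{Choice functions}\medskip

A \textit{left-biased} buyer reads the list from the left, and a
\textit{right-biased} buyer from the right.

\begin{description}
\item[\textit{Satisficing choice} $(f^{SAT})$.] A product is \textit{acceptable}
if it equals, or is preferred to, the buyer's threshold product. She takes the
first acceptable product she meets.
\item[\textit{Successive choice} $(f^{SC})$.] The buyer holds the first product
she meets and exchanges the product she holds whenever she meets one that she
prefers to it. She buys what she holds at the end.
\end{description}

Under successive choice, the first top favorite product that a buyer meets is
picked up, and from then on she holds only top favorite products. Her purchase
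therefore lies in her top cycle and depends only on the order of its members.

\head{Shuffles}\medskip

A random linear order of the positive integers is \textit{invariant} if, for
$l_1<\cdots<l_s$, the distribution of the pattern of $(l_1,\ldots,l_s)$ depends
only on $s$. A \textit{shuffle} is given by a finite row of \textit{blocks},
each with a positive length and a sign, where the lengths sum to $1$. Every
integer independently selects a block, with probability equal to its length. The
blocks are then written one after the other, those with sign $+$ in increasing
order and those with sign $-$ in decreasing order. A \textit{mixed shuffle} is a
lottery over finitely many shuffles. Mixed shuffles are invariant.

We shall need the following converse. Given disjoint open sets
$O_+,O_-\subseteq(0,1)$, draw independent uniform points $\xi_1,\xi_2,\ldots$ in
$(0,1)$. Order the integers as their points are ordered, except that integers
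whose points lie in the same component of $O_+$ (resp., $O_-$) are ordered
increasingly (resp., decreasingly). The result is called a \textit{paintbox
order}. Every invariant order is a mixture of paintbox orders (Jacka and Warren,
2007, Theorem 3.4; see Gnedin and Olshanski, 2006, Section 7, for this
formulation).

\section{Problem formulation and guaranteed profits}

For $X\in\{SAT,SC\}$ we study the following optimization problem.

\begin{description}
\item[Product Arrangement (\textsc{PA}-$f^X$)]
\item[Input] Products $P$ with positive rational profits $\mu(p)$, and buyers
$B$, each with a preference, a reading direction and, for $X=SAT$, a threshold
product.
\item[Task] Find a list $L$ over $P$ maximizing the sum $\Pi(L)$, over all
buyers, of the profit of the product chosen under $f^X$.
\end{description}

In \textsc{SE-PA}-$f^X$ all buyers are left-biased. An algorithm has
\textit{ratio} $\rho$ if its list always earns at least $\rho$ times the
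optimum. Let $\UB$ be the profit that would result if every buyer took her most
profitable top favorite product (for $X=SC$) or acceptable product (for
$X=SAT$). No list earns more than $\UB$.

Our first lemma identifies the buyers who are hardest to steer. The
\textit{chain} on $(p_1,\ldots,p_s)$ is the tournament in which
$p_{i+1}\succ p_i$ for all $i<s$, and $p_i\succ p_j$ whenever $j\geq i+2$. It is
strongly connected for $s\geq3$. Part (a) is the classical argument for agenda
control (cf. Miller, 1977).

\head{Lemma 1} \textit{Let a buyer apply successive choice and have $s\geq3$ top
favorite products. For an enumeration $p_1,\ldots,p_s$ of them, consider the
two reading orders}
\begin{equation}\label{orders}
p_1,p_2,p_3,\ldots,p_s\qquad\text{and}\qquad p_2,p_1,p_3,\ldots,p_s.
\end{equation}
\textit{(a) For every top favorite product $p$ there is an enumeration with
$p_s=p$ such that she buys $p$ in both orders.}

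\noindent\textit{(b) If her top cycle is the chain on $(p_1,\ldots,p_s)$, then
she buys $p_s$ in these two orders and in no other.}

\head{Proof.} A strongly connected tournament has a Hamiltonian cycle (Camion,
1959). Hence there is an enumeration with $p_s=p$ and $p_{i+1}\succ p_i$ for all
$i<s$. In both orders the buyer then holds $p_i$ after meeting $i\geq2$ of these
products. This gives (a) and the first half of (b).

In the chain, $p_s$ is preferred to $p_{s-1}$ only. If it is bought, it
therefore takes part in just one comparison within the top cycle. As $s\geq3$,
it must be met last, and $p_{s-1}$ must be the choice from the chain on
$(p_1,\ldots,p_{s-1})$. Repeating this argument down to $p_3$ proves (b).\done

A \textit{demand} of length $s\geq3$ is a tuple $(l_1,\ldots,l_s)$ of distinct
positive integers whose last entry is the largest. The integers stand for profit
ranks. An order \textit{serves} the demand from a given side if, read from that
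side, it presents these integers as $l_1,l_2,l_3,\ldots,l_s$ or as
$l_2,l_1,l_3,\ldots,l_s$. For $N\geq t\geq3$ let
\[
\alpha_t(N)=\max_{\Lambda}\ \min_{\ell}\ \Pr[\Lambda\text{ serves }\ell\text{ from the left}],
\]
where $\Lambda$ ranges over random lists over $[N]$ and $\ell$ over demands of
length $t$ with entries in $[N]$. Define $\beta_t(N)$ in the same way, with the
minimum taken over the two sides as well. Both quantities are nonincreasing in
$N$, and we put
\[
\alpha_t=\lim_{N\to\infty}\alpha_t(N),\qquad\beta_t=\lim_{N\to\infty}\beta_t(N).
\]
A uniformly random list shows that $2/t!\leq\beta_t\leq\alpha_t$. Shorter
demands need no separate attention.

\head{Lemma 2} \textit{If an invariant order serves every demand of length $t$
from a given side with probability at least $\gamma$, then it serves every
demand of length $s$, $3\leq s\leq t$, from that side with probability at least
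$\gamma\,(t-1)!/(s-1)!$.}

\head{Proof.} Let $(l_1,\ldots,l_s)$ be a demand with $s<t$. By invariance we
may assume that it does not contain $1$. Form $s$ demands of length $s+1$:
$(1,l_1,l_2,l_3,\ldots,l_s)$, $(1,l_2,l_1,l_3,\ldots,l_s)$, and those obtained
by inserting $1$ immediately before one of $l_3,\ldots,l_s$. No order serves two
of them from the given side, and an order serving one of them serves
$(l_1,\ldots,l_s)$. The lemma follows by downward induction on $s$.\done

Next we show that shuffles suffice. Makarychev (2026) proves a general statement
of this kind; we derive the form we need from the theorem of Jacka and Warren.

\head{Lemma 3} \textit{The number $\alpha_t$ (resp., $\beta_t$) is the supremum
of all $\gamma$ such that some mixed shuffle with rational lengths and
probabilities serves every demand of length $t$ from the left (resp., from each
side) with probability at least $\gamma$.}

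\head{Proof.} We treat $\alpha_t$; the argument for $\beta_t$ is the same.
Restricting a mixed shuffle to $[N]$ shows that the supremum is at most
$\alpha_t$.

Conversely, let $\Lambda_N$ attain $\alpha_t(N)$, and fix $k$. For $s\leq k$,
color each increasing $s$-tuple by the distribution of its pattern in
$\Lambda_N$, rounded to a fine finite grid. If $N$ is large, Ramsey's theorem
gives $k$ elements among which, for each $s\leq k$, any two of these
distributions are within $1/k$ of each other. Relabel these elements
increasingly as $[k]$ and let $k\to\infty$ along a diagonal subsequence. The
limit is an invariant order that serves every demand of length $t$ from the left
with probability at least $\alpha_t$. It is a mixture of paintbox orders.

Take one paintbox order and $\theta>0$. Keep the components of length at least
$\theta$ as blocks, and cut the rest of $(0,1)$ into finitely many blocks of
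length at most $\theta$ and sign $+$. This shuffle and the paintbox order
disagree on two given integers only if their points lie in the same new block or
in the same discarded component, which has probability at most $2\theta$. So the
distribution of our invariant order on $[t]$ lies in the closed convex hull of
those of shuffles. By continuity, rational data suffice.\done

In particular, $\alpha_t$ and $\beta_t$ can be computed to any precision. The
linear programs for $\alpha_t(N)$ and $\beta_t(N)$ approach them from above, and
an enumeration of rational mixed shuffles approaches them from below.

\head{Theorem 1} \textit{Fix $t\geq3$ and $\varepsilon>0$, and let each buyer
have at most $t$ top favorite products. A list of profit at least
$(\alpha_t-\varepsilon)\UB$ for SE-PA-$f^{SC}$, and at least
$(\beta_t-\varepsilon)\UB$ for PA-$f^{SC}$, can be found in deterministic
polynomial time.}

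\head{Proof.} Name the products $1,\ldots,n$ in order of nondecreasing profit.
List them by an invariant order that serves every demand of length $t$, from
each relevant side, with probability at least $\gamma$. A buyer with one top
favorite product buys it. For any other buyer, apply Lemma 1(a) to her top
favorite product with the largest name. The resulting enumeration is a demand,
so by Lemma 2 she buys this product with probability at least $\gamma$. The
expected profit is thus at least $\gamma\UB$.

By Lemma 3 we may use a fixed rational mixed shuffle with
$\gamma\geq\alpha_t-\varepsilon$ (resp., $\gamma\geq\beta_t-\varepsilon$). For
each shuffle in its support, assign the products to blocks one at a time, always
maximizing the conditional expected profit. With $J$ blocks, a buyer's
contribution to this expectation is found by inspecting at most $J^t$
assignments of her top favorite products. The best of the resulting lists earns
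at least $\gamma\UB$.\done

\section{Unique games and satisficing choice}

Our tight hardness results start from the following problem.

\begin{description}
\item[Unique Games $(\delta,R)$]
\item[Input] A bipartite multigraph with sides $A$ and $A'$ in which all
vertices of $A$ have the same degree, and a permutation $\pi_e$ of $[R]$ for
every edge $e$. A labeling $\phi:A\cup A'\to[R]$ satisfies $e=(a,u)$ if
$\phi(u)=\pi_e(\phi(a))$. The \textit{value} is the largest fraction of edges
satisfied by one labeling.
\item[Question] Given that the value is at least $1-\delta$ (YES) or at most
$\delta$ (NO), which is the case?
\end{description}

The Unique Games Conjecture asserts that for every $\delta>0$ this problem is
NP-hard for some $R$ (Khot, 2002; see Khot and Regev, 2008, for the degree
condition). A task is \textit{UG-hard} if, for some $\delta>0$ and every fixed
$R$, the problem reduces to it in polynomial time.

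The next lemma produces tuples of objects, each object being available at $N$
levels. In a YES-instance almost all tuples can be put in order. In a
NO-instance every list behaves as if it could see only the levels. The proof,
which follows the method of Guruswami et al. (2011), is in the Appendix.

\head{Lemma 4} \textit{Fix $N\geq t\geq2$ and $\varepsilon\in(0,1)$. There is a
$\delta>0$ such that, for every fixed $R$, an instance of Unique Games
$(\delta,R)$ can be turned in polynomial time into a set $V$ and a nonempty
multiset $\mathcal{C}$ of $t$-tuples over $V$ with the following properties,
where $(v_1,\ldots,v_t)$ is uniformly distributed on $\mathcal{C}$.}

\noindent\textit{(a) For a YES-instance there is a map $g:V\to\mathbb{Z}$ such
that $g(v_1)<\cdots<g(v_t)$ with probability at least $1-\varepsilon$.}

\noindent\textit{(b) For a NO-instance and any list $L$ over $V\times[N]$ there
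is a random list $\Lambda$ over $[N]$ such that, for all distinct
$l_1,\ldots,l_t\in[N]$, the pattern of $((v_1,l_1),\ldots,(v_t,l_t))$ in $L$ and
the pattern of $(l_1,\ldots,l_t)$ in $\Lambda$ have distributions at total
variation distance at most $\varepsilon$.}\medskip

Satisficing choice provides the simplest application.

\head{Theorem 2} \textit{PA-$f^{SAT}$ has a polynomial-time algorithm of ratio
$1/2$. Every larger constant ratio is UG-hard, even if all preferences are
linear and each buyer has two acceptable products.}

\head{Proof.} If the products are listed by decreasing profit, every left-biased
buyer takes her most profitable acceptable product. The reverse list does the
same for the right-biased buyers. One of these two lists earns at least $\UB/2$.

For the hardness, apply Lemma 4 with $N=t=2$ and a small rational $\varepsilon$.
Let $P=V\times[2]$, with $\mu(v,1)=\varepsilon$ and $\mu(v,2)=1$. Each
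$(v_1,v_2)\in\mathcal{C}$ contributes a left-biased buyer accepting $(v_1,2)$
and $(v_2,1)$, and a right-biased buyer accepting $(v_1,1)$ and $(v_2,2)$. Each
of them ranks her two products at the top of a linear preference and uses the
lower one as her threshold.

(YES:) A list sorted by $g$ earns at least $2(1-\varepsilon)|\mathcal{C}|$.

(NO:) Take any list, and let $x$ be the probability that the associated
$\Lambda$ puts $2$ before $1$. A product of profit $1$ is bought by at most a
fraction $x+\varepsilon$ of the left-biased buyers and $1-x+\varepsilon$ of the
right-biased ones. The profit is at most $(1+4\varepsilon)|\mathcal{C}|$.

For small $\varepsilon$, a ratio above $1/2$ separates the two cases.\done

\section{Top cycles and approximation thresholds}

We now show that the guarantees of Theorem 1 are best possible, and then we
evaluate them.

\head{Theorem 3} \textit{Fix $t\geq3$ and $\varepsilon>0$, and let each buyer
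have exactly $t$ top favorite products. For SE-PA-$f^{SC}$, every instance of
Unique Games with a suitable $\delta$ and fixed $R$ can be mapped in polynomial
time to an instance whose optimum is at least $(1-\varepsilon)\UB$ in the YES
case and at most $(\alpha_t+\varepsilon)\UB$ in the NO case. The same holds for
PA-$f^{SC}$ with $\beta_t$. Hence every constant ratio in $(\alpha_t,1]$,
respectively $(\beta_t,1]$, is UG-hard.}

\head{Proof.} We give the proof for \textsc{PA}; for \textsc{SE-PA}, omit the
right side and replace $\beta$ by $\alpha$. We may assume $\varepsilon<1$, and it
suffices to obtain $3\varepsilon$ in place of $\varepsilon$.

Choose $N$ with $\beta_t(N)\leq\beta_t+\varepsilon$. By linear programming
duality there is a rational distribution $y$ on pairs $(\ell,\omega)$, where
$\ell$ is a demand of length $t$ in $[N]$ and $\omega$ is a side, such that every
list over $[N]$ serves $\ell$ from $\omega$ with $y$-probability at most
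$\beta_t(N)$. Let $Z$ be a common denominator of $y$, let $H\geq1/\varepsilon$ be
an integer, and take $V$ and $\mathcal{C}$ from Lemma 4.

\textit{Products.} Let $P=V\times[N]$ and $\mu(v,l)=H^l$.

\textit{Buyers.} For every $(v_1,\ldots,v_t)\in\mathcal{C}$ and every pair
$(\ell,\omega)$ with $\ell=(l_1,\ldots,l_t)$, introduce
$Z\,y(\ell,\omega)H^{N-l_t}$ buyers reading from $\omega$. Their top cycle is the
chain on $(p_1,\ldots,p_t)$, where
\[
p_j=(v_j,l_j)\ \text{ if $\omega$ is the left side},\qquad
p_j=(v_{t+1-j},l_j)\ \text{ if $\omega$ is the right side}.
\]
These products are distinct because their levels are. All other products are
ranked below them in any way.

Since $N$, $Z$ and $H$ are constants, the instance has polynomial size. The
group of buyers just described pays $Z\,y(\ell,\omega)H^N$ if it buys $p_t$, and
at most $\varepsilon$ times as much otherwise. So $\UB=Z|\mathcal{C}|H^N$. Draw a
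group by taking a uniform tuple and, independently, a pair from $y$, and let
$x(L)$ be the probability that it buys $p_t$ from the list $L$. Then
\[
x(L)\leq\Pi(L)/\UB\leq x(L)+\varepsilon.
\]

(YES:) Sort the products $(v,l)$ by $g(v)$. Whenever $g(v_1)<\cdots<g(v_t)$, all
groups belonging to this tuple meet $p_1,\ldots,p_t$ in this order. Hence
$x(L)\geq1-\varepsilon$.

(NO:) Take any $L$ and the associated $\Lambda$. By Lemma 1(b), a group buys
$p_t$ only in the two orders (\ref{orders}). Fix $(\ell,\omega)$ and apply Lemma
4(b) to $(l_1,\ldots,l_t)$ if $\omega$ is the left side, and to
$(l_t,\ldots,l_1)$ otherwise. The probability that $p_t$ is bought is then at
most $\Pr[\Lambda\text{ serves }\ell\text{ from }\omega]+\varepsilon$. Averaging
over $y$ gives $x(L)\leq\beta_t(N)+\varepsilon$, and so
$\Pi(L)\leq(\beta_t+3\varepsilon)\UB$.\done

For small top cycles an optimal shuffle has just two blocks, each of length
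$1/2$, the left one with sign $-$ and the right one with sign $+$. Equivalently,
the products are taken in order of increasing profit and each is added at the
left or right end of the list by a fair coin. This is the shuffle that
Makarychev (2012) used for \textsc{Betweenness}.

\head{Theorem 4} \textit{We have $\alpha_3=1$, $\beta_3=1/2$ and
$\alpha_4=\beta_4=1/8$, and deterministic polynomial-time algorithms attain these
ratios exactly. In particular, if each buyer has at most four top favorite
products, then SE-PA-$f^{SC}$ and PA-$f^{SC}$ admit ratio $1/8$, and every larger
constant ratio is UG-hard for both.}

\head{Proof.} A demand of length $3$ is served if and only if its largest entry
is met last. The increasing order gives $\alpha_3=1$. No list serves such a
demand from both sides, and the two-block shuffle serves it from each side with
probability $1/2$. So $\beta_3=1/2$.

Up to relabeling and exchanging the first two entries, the demands of length $4$
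are $(1,2,3,4)$, $(3,1,2,4)$ and $(3,2,1,4)$. The two-block shuffle produces each
of the lists $1234$, $3124$, $3214$, and each of their reversals, with
probability $1/8$. Hence $\alpha_4\geq\beta_4\geq1/8$.

For the upper bound, take any shuffle. If it serves $(3,1,2,4)$ or $(3,2,1,4)$
from the left, then $4$ lies to the right of both $1$ and $2$, whereas $3$ does
not. Condition on the blocks of $1$ and $2$. The events that $3$, and that $4$,
lies to the right of both are now independent and have the same probability $x$.
The two demands cannot be served together, so their probabilities sum to at most
$\E[x(1-x)]\leq1/4$. This bound passes to mixed shuffles, and Lemma 3 gives
$\alpha_4\leq1/8$.

The proof of Theorem 1, applied to the shuffles above, gives the algorithms.
Theorem 3 gives the hardness.\done

We turn to large top cycles. Number the entries of a list of $s$ integers
\textit{from the right} as $y_1,\ldots,y_s$. Its \textit{word} is
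$w\in\{+,-\}^{s-1}$, where $w_i=+$ if $y_i>y_{i+1}$ and $w_i=-$ otherwise. Number
the blocks of a shuffle from the right as well, and let
$\lambda_1,\ldots,\lambda_J$ be their lengths. A \textit{placement} of $w$ is a
sequence $j_1\leq\cdots\leq j_s$ of blocks in which $j_i=j_{i+1}$ is allowed only
if this block has sign $w_i$. The shuffle produces a given list with word $w$
with probability
\begin{equation}\label{F}
F(w)=\sum_{\text{placements of }w}\lambda_{j_1}\cdots\lambda_{j_s}
\end{equation}
(cf. Stanley, 2001; Gnedin and Olshanski, 2006).

To bound $\alpha_t$ from above we need words that no shuffle favors much. Let
\[
W=(+,-,\chi_1,+,-,\chi_2,+,-,\chi_3,\ldots),
\]
where the $\chi_i$ are independent fair signs. Independently, let $\sigma$ be a
uniformly random list over $[k]$ and $U$ its word. For $i\geq2$ and $k\geq4$ put
\[
w^{i,k}=(W_1,\ldots,W_{i-1},\,-U_1,\,U_1,\ldots,U_{k-1}).
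\]
This is a word for lists of length $i+k$. The periodic part limits what a shuffle
can gain. The uniform part makes the word's distribution insensitive to
exchanging the two leftmost entries, and the letter $-U_1$ prevents long runs
across the junction. The following estimate is proved in the Appendix.

\head{Lemma 5} \textit{For every $\varepsilon>0$ there is a constant
$C_\varepsilon$ such that, for every shuffle and every $z\geq1$,}
\[
\sum_{i\geq2}\sum_{k\geq4}z^{i+k}\,\E F(w^{i,k})\leq
\Big((1+\varepsilon)\frac{3z}{e}+C_\varepsilon\Big)e^{z}.
\]

\head{Theorem 5} \textit{We have $\alpha_t\geq6/(e\,t!)$ for all $t\geq3$.
Moreover,}
\[
\lim_{t\to\infty}t!\,\alpha_t=\frac6e\qquad\textit{and}\qquad
\liminf_{t\to\infty}t!\,\beta_t\geq\frac{646}{81}\,e^{-4/3}>2.10.
\]

\head{Proof.} \textit{Lower bounds.} Set each integer aside independently with
probability $q=1/t$. List the others uniformly at random and append those set
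aside in increasing order. A given list of $t$ integers ending with its largest
entry can arise with its last $i$ entries set aside, for $i=0,1,2$. Its
probability is therefore at least
\[
\sum_{i=0}^{2}\frac{q^i(1-q)^{t-i}}{(t-i)!}
=\frac1{t!}\Big(1-\frac1t\Big)^{t-1}\Big(3-\frac1t\Big)
\geq\frac{3}{e\,t!}\Big(1+\frac1{2t}\Big)\Big(1-\frac1{3t}\Big)\geq\frac3{e\,t!},
\]
where we used $(t-1)\ln(1-1/t)\geq-1+1/(2t)$. Each demand is served from the left
by two such lists, so $\alpha_t\geq6/(e\,t!)$.

For $\beta_t$, let $\lambda=2/3$. Send each integer to a decreasing block at the
left end with probability $\lambda/t$, to an increasing block at the right end
with the same probability, and otherwise to a uniformly ordered middle part. This
random order is symmetric under reversal, so consider the left side. Each of the
two lists serving a demand can arise with $i\in\{0,1,2\}$ entries in the right
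block and $j\in\{0,1\}$ in the left block, and one of them also with $j=2$. Each
possibility has probability
\[
\frac{(\lambda/t)^{i+j}(1-2\lambda/t)^{t-i-j}}{(t-i-j)!}
=(1+o(1))\frac{\lambda^{i+j}e^{-2\lambda}}{t!}.
\]
The bound follows from $(1+\lambda+\lambda^2)(2+2\lambda+\lambda^2)=646/81$.

\textit{Upper bound.} Suppose that a mixed shuffle serves every demand of length
$t$ from the left with probability at least $\gamma$, and let $\bar F$ be the
corresponding average of (\ref{F}). Fix $i\geq2$ and $k\geq4$ with $s=i+k\leq t$.

For every outcome of $W$ and $\sigma$ there is a list $Q$ with word $w^{i,k}$
whose rightmost entry is the largest and whose $k$ leftmost entries are ordered
like $\sigma$. Indeed, give $y_2,\ldots,y_i$ the word $(W_2,\ldots,W_{i-1})$,
make them all larger or all smaller than the $k$ leftmost entries as the letter
$-U_1$ requires, and let $y_1$ be the largest entry. The last choice agrees with
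$W_1=+$.

Exchange the two leftmost entries of $Q$ and of $\sigma$ to obtain $Q'$ and
$\sigma'$. Since $k\geq4$, this does not change $U_1$, so the word of $Q'$ is the
one defined by $W$ and $\sigma'$. The lists $Q$ and $Q'$ are the two ways of
serving one demand of length $s$, and $\sigma'$ is again uniform. Lemma 2 thus
gives
\[
2\,\E\bar F(w^{i,k})\geq\gamma\,\frac{(t-1)!}{(s-1)!}=\gamma\,t!\cdot\frac{s}{t}\cdot\frac1{s!}.
\]
There are $s-5$ pairs $(i,k)$ with sum $s$. Lemma 5, averaged over the mixture,
now yields
\[
\frac{\gamma\,t!}{2}\sum_{s=6}^{t}\frac{(s-5)s}{t}\cdot\frac{e^{-z}z^s}{s!}
\leq(1+\varepsilon)\frac{3z}{e}+C_\varepsilon.
\]
Take $z=t-t^{2/3}$. By Chebyshev's inequality, a Poisson variable with mean $z$
lies in $[t-2t^{2/3},t]$ with probability at least $1-t^{-1/3}$. The sum on the
left is therefore at least $(1-o(1))t$. Hence
$\gamma\,t!\leq(1+\varepsilon)6/e+o(1)$, uniformly over mixed shuffles. Apply
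Lemma 3 and let $\varepsilon\to0$.\done

We close with a weaker bound that does not involve \textsc{Unique Games}. It
strengthens Theorem 7 of Yang and Dimitrov (2016), and, like their proof, it uses
two dummy products.

\head{Theorem 6} \textit{Every constant ratio above $2/3$ is NP-hard for
SE-PA-$f^{SC}$, even if each buyer has four top favorite products and $\mu$ takes
only two values.}

\head{Proof.} \textsc{Maximum Acyclic Subgraph} asks for an order of the vertices
of a directed graph with as many forward arcs as possible. Every constant ratio
above $2/3$ is NP-hard for it (Bhangale and Khot, 2019). Given a loopless graph
with $m$ arcs and optimum $m^*\geq m/2$, take as products its vertices and two
dummies $d_1,d_2$. Let $d_2$ have profit $1$ and all other products profit
$\varepsilon$. For each arc $(u,v)$ introduce a buyer whose top cycle is the
chain on $(d_1,u,v,d_2)$.

By Lemma 1(b), she buys $d_2$ only if $u$ precedes $v$, and the converse holds
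when $d_1$ is first and $d_2$ is last. So the optimal profit is at least $m^*$. A
list of profit at least $\rho m^*$ has at least
$\rho m^*-\varepsilon m\geq(\rho-2\varepsilon)m^*$ forward arcs. It remains to
choose $\varepsilon$ with $\rho-2\varepsilon>2/3$.\done

\section*{Appendix}

\head{The reduction from Unique Games}\medskip

We first recall some standard notions. Give $\mathbb{Z}_M^R$ the uniform measure,
and let $f=\sum_{Y\subseteq[R]}f_Y$ be the orthogonal (Efron--Stein)
decomposition of a real function on it. Put
\[
\Inf_r^{D}(f)=\sum_{Y\ni r,\ |Y|\leq D}\|f_Y\|_2^2,\qquad
T_\rho f=\sum_Y\rho^{|Y|}f_Y.
\]
Thus $T_\rho f(x)$ is the expected value of $f$ after each coordinate of $x$ is
independently redrawn with probability $1-\rho$. The square root of $\Inf_r^D$ is
a seminorm bounded by $\|\cdot\|_2$, and $\sum_r\Inf_r^D(f)\leq D\|f\|_2^2$.

We use the Majority is Stablest theorem in the following form. For all $M\geq2$,
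$\rho\in(0,1)$ and $\eta>0$ there are $D\geq1$ and $\tau\in(0,1)$, independent of
$R$, such that every $f:\mathbb{Z}_M^R\to[0,1]$ with
$\max_r\Inf_r^D(f)\leq\tau$ satisfies
\begin{equation}\label{MIS}
\|T_\rho f\|_2^2\leq(\E f)^{1+\kappa}+\eta,\qquad\kappa=\frac{1-\rho^2}{1+\rho^2}.
\end{equation}
This is Theorem 4.4 of Mossel et al. (2010) at correlation $\rho^2$, combined
with the hypercontractive bound $\nu^{2/(1+\rho^2)}$ on the Gaussian noise
stability of a set of measure $\nu$.

The use of intervals at many scales, the cutting of a list into segments, and the
bound on the number of influential coordinates of an order are ideas of
Guruswami et al. (2011).

\head{Proof of Lemma 4.} Choose constants in the following order. Let
$\zeta\leq\varepsilon/(2t^2)$ be a positive rational and $\rho=1-\zeta$. Take
$\gamma\in(0,1)$ with $\gamma^\kappa\leq\zeta$, and let
$q=\lceil2N/\gamma\rceil+1$. Take integers $d\geq qt/\zeta^2$, $K=t^d$ and
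$M\geq\max\{K/\zeta,2/\gamma\}$. Let $D$ and $\tau$ be given by (\ref{MIS}) with
$\eta=\zeta/q$. Finally, put
\[
C=N\Big(\frac{17}{\tau}\Big)^2\frac{8D}{\tau},\qquad\delta=\frac{\zeta\tau}{2C}\leq\zeta.
\]

Let $V=A'\times\mathbb{Z}_M^R$. For an edge $e$ and $y\in\mathbb{Z}_M^R$, define
$y^e$ by $(y^e)_{\pi_e(r)}=y_r$. Given $a\in A$, $x\in\mathbb{Z}_M^R$ and an
integer interval $I$, a \textit{sample from} $(a,x,I)$ is drawn as follows. Pick
$i\in I$ and an edge $e=(a,u)$ uniformly, obtain $y$ from $x+(i,\ldots,i)$ by
redrawing each coordinate with probability $\zeta$, and return $(u,y^e)$.

To draw a tuple, pick $a\in A$, $x\in\mathbb{Z}_M^R$ and $h\in[d]$ uniformly and
independently. Partition $\{0,\ldots,K-1\}$ into intervals of length $t^h$ and
pick one of them, $I$, uniformly. Split $I$ into $t$ equal intervals
$I_1<\cdots<I_t$, and let $v_j$ be a sample from $(a,x,I_j)$, independently for
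$j\in[t]$. All probabilities have a common denominator of polynomial size, so
this distribution is uniform on a multiset $\mathcal{C}$ that can be written down
in polynomial time.

(a) Let $\phi$ satisfy a fraction at least $1-\delta$ of the edges, and put
$g(u,y)=y_{\phi(u)}\in\{0,\ldots,M-1\}$. Except with probability
$t\delta+t\zeta+K/M\leq\varepsilon$, all $t$ edges are satisfied, coordinate
$\phi(a)$ is never redrawn, and $x_{\phi(a)}<M-K$. In that case
$g(v_j)\in x_{\phi(a)}+I_j$ for all $j$, so these values increase.

(b) Fix $L$. For $a\in A$, give $(u,y,l)$ a mass equal to $M^{-R}$ times the
fraction of edges at $a$ that lead to $u$. The total mass is $N$, and no element
has mass above $\gamma/2$. Cut $L$ into consecutive segments, closing each as
soon as its mass reaches $\gamma/2$. This gives at most $q$ segments, each of
mass at most $\gamma$, which we call the $a$-\textit{segments}. For any segment
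$S$ of $L$, let $f_{u,l,S}(y)$ be the indicator of $(u,y,l)\in S$, and let
\[
\bar f_{a,l,S}(y)=\E_{e=(a,u)}\,f_{u,l,S}(y^e),\qquad G_{a,l,S}=T_\rho\bar f_{a,l,S}.
\]
As $S$ ranges over the $a$-segments, the functions $\bar f_{a,l,S}$ sum to $1$,
and each has mean at most $\gamma$. Call $a$ \textit{bad} if
$\Inf_r^D(\bar f_{a,l,S})>\tau$ for some $r$, some $l$ and some $a$-segment $S$.

\head{Claim} At most a fraction $\zeta$ of the vertices in $A$ are bad.

\head{Proof of the Claim.} For $u\in A'$, let $\Gamma(u)$ be the set of all $r$
such that $\Inf_r^D(f_{u,l,S})\geq\tau/2$ for some $l$ and some segment $S$ of
$L$. For fixed $u$ and $l$, the list $L$ orders $\mathbb{Z}_M^R$, and every
$f_{u,l,S}$ is the indicator of an interval in this order. Round the two cut
points of the interval down to multiples of $\lceil\tau M^R/16\rceil$. This
changes the function by at most $\sqrt{\tau/8}$ in norm, so an influence of at
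least $\tau/2$ remains at least $(\sqrt{\tau/2}-\sqrt{\tau/8})^2=\tau/8$. There
are at most $(17/\tau)^2$ rounded intervals, and each has at most $8D/\tau$
coordinates of influence at least $\tau/8$. Hence $|\Gamma(u)|\leq C$.

Label each bad $a$ by a coordinate $r$ that witnesses its badness, together with
$l$ and $S$. By convexity, $\E_{e=(a,u)}\Inf^D_{\pi_e(r)}(f_{u,l,S})>\tau$. As
influences are at most $1$, at least a fraction $\tau/2$ of the edges at $a$ have
$\pi_e(r)\in\Gamma(u)$. Label each $u$ uniformly from $\Gamma(u)$ if this set is
nonempty, and assign all remaining labels arbitrarily. An expected fraction at
least $\tau/(2C)$ of the edges at each bad vertex is satisfied. So the fraction
of bad vertices is at most $2C\delta/\tau=\zeta$, as claimed.\medskip

Define $\Lambda$ as follows. Draw $(a,x,I)$ as above, let $v'_1,\ldots,v'_N$ be
independent samples from $(a,x,I)$, and order $[N]$ as $L$ orders the elements
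$(v'_l,l)$. Now fix distinct $l_1,\ldots,l_t$. Let $S_j$ be the $a$-segment of
$(v_j,l_j)$, and $S'_j$ that of $(v'_{l_j},l_j)$.

First, the $S_j$ are usually distinct. Condition on a vertex $a$ that is not bad,
on $I$, and on the shifts $i,i'$ used for $v_j$ and $v_k$, where $j\neq k$. The
point $x$ is still uniform. Writing $\mathbf{1}=(1,\ldots,1)$, the probability of
$S_j=S_k$ is
\[
\sum_S\E_x\big[G_{a,l_j,S}(x+i\mathbf{1})\,G_{a,l_k,S}(x+i'\mathbf{1})\big]
\leq\frac12\sum_S\big(\|G_{a,l_j,S}\|_2^2+\|G_{a,l_k,S}\|_2^2\big)
\leq\gamma^\kappa+\zeta\leq2\zeta
\]
by (\ref{MIS}). So the $S_j$ are distinct except with probability
$\zeta+t(t-1)\zeta\leq t^2\zeta$.

Second, the two sequences of segments have nearly the same distribution. Fix $a$,
$x$ and $l$. For an interval $I'$, let $m_l(I')$ be the probability vector,
indexed by the $a$-segments, with entries
$\E_{i\in I'}G_{a,l,S}(x+i\mathbf{1})$. Along the nested intervals of lengths
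$t^d,t^{d-1},\ldots,1$ that contain a uniform point of $\{0,\ldots,K-1\}$, these
vectors form a martingale of Euclidean norm at most $1$. Its $d$ expected squared
increments therefore sum to at most $1$, which says that
\[
\E_I\,\frac1t\sum_{j=1}^t\|m_l(I_j)-m_l(I)\|_2^2\leq\frac1d.
\]
By the Cauchy--Schwarz inequality,
$\E_I\|m_l(I_j)-m_l(I)\|_1\leq\sqrt{qt/d}\leq\zeta$ for every $j$. Given
$(a,x,I)$, the $S_j$ are independent with distributions $m_{l_j}(I_j)$, and the
$S'_j$ are independent with distributions $m_{l_j}(I)$. We can thus couple the
two experiments, with the same $(a,x,I)$, so that $S_j=S'_j$ for all $j$ except
with probability $t\zeta$.

If the two sequences agree and have distinct entries, the two patterns agree.
Their distance is hence at most $t\zeta+t^2\zeta\leq\varepsilon$.\done

\head{A potential function for shuffles}

\head{Proof of Lemma 5.} Multiply all block lengths by $z$, so that they now sum
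to $z$; this absorbs the factor $z^{i+k}$. Put $T_j=\lambda_1+\cdots+\lambda_j$,
and call the product in (\ref{F}) the \textit{weight} of a placement. Let $S_j$
be the expected total weight of all placements of $(W_1,\ldots,W_{i-1})$ in the
blocks $1,\ldots,j$, summed over all numbers $i\geq0$ of entries. The empty
placement has weight $1$, so $S_0=1$. As $W$ never has three equal letters in a
row, a block receives at most three entries, and
\begin{equation}\label{crude}
S_{j-1}\leq S_j\leq(1+\lambda_j)^3S_{j-1}.
\end{equation}

\textit{Step 1: removing the uniform part.} Consider a placement of $w^{i,k}$
with $j_i=j$. The letters $-U_1$ and $U_1$ differ, so the entries $i$, $i+1$ and
$i+2$ cannot share a block. Hence either the last $k$ entries all lie in blocks
numbered above $j$, or $j_{i+1}=j$ and the last $k-1$ entries do. By (\ref{F})
and homogeneity, the word of a uniformly random list of $k$ entries has expected
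total weight $(z-T_j)^k/k!$ in these blocks. The $k-1$ leftmost entries of
$\sigma$ are uniformly ordered too. So the last $k$ entries contribute, in
expectation, a factor of at most
\[
\frac{(z-T_j)^k}{k!}+\lambda_j\frac{(z-T_j)^{k-1}}{(k-1)!}.
\]
Since $W$ and $\sigma$ are independent, the sum in the lemma is at most
\begin{equation}\label{target}
e^z\sum_{j=1}^J(1+\lambda_j)(S_j-S_{j-1})e^{-T_j}.
\end{equation}

\textit{Step 2: a recursion.} Write $S_j=a_j+b_j+c_j$, where the three terms
collect the placements with $i\equiv0,1,2\pmod3$, respectively. The initial state
is $(1,0,0)$. A block of length $\lambda$ can always receive no entry or one
entry. It can receive more only if the letters between them equal its sign, and
each $\chi$ among these letters contributes an independent factor $1/2$. The state
$(a,b,c)$ therefore becomes
\[
\begin{array}{ll}
\big(a+\lambda c,\ \ b+\lambda a+\tfrac12\lambda^2c,\ \
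c+\lambda b+\lambda^2a+\tfrac12\lambda^3c\big)&\text{for sign }+,\\[4pt]
\big(a+\lambda c+\lambda^2b,\ \ b+\lambda a+\tfrac12\lambda^2c+\tfrac12\lambda^3b,\ \
c+\lambda b\big)&\text{for sign }-.
\end{array}
\]
Both maps factor into the same two simpler ones,
\[
X_\lambda(a,b,c)=\big(a+\lambda c,\ b+\lambda a+\tfrac12\lambda^2c,\ c\big),\qquad
Y_\lambda(a,b,c)=(a,\ b,\ c+\lambda b).
\]
Sign $+$ applies $X_\lambda$ and then $Y_\lambda$, and sign $-$ applies them in
the opposite order.

View $X_\lambda$ as running the equations $a'=c$, $b'=a$, $c'=0$ for time
$\lambda$, and $Y_\lambda$ as an instantaneous jump. Block $j$ then occupies the
time interval $[T_{j-1},T_j]$. A jump leaves $(1,0,0)$ unchanged, so the state at
small times $\theta>0$ is $(1,\theta,0)$. The ratio $r=a/b$ is continuous for
$\theta>0$, and between jumps $(b/a)'=1-bc/a^2\leq1$. Hence
\begin{equation}\label{ratio}
r(\theta)\geq1/\theta.
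\end{equation}

\textit{Step 3: the potential.} For $b>0$ let
\[
\psi(a,b,c)=\ln b+\frac{c}{3b}+\frac{a^2}{6b^2}.
\]
From $e^x\geq1+x$ and $1+r^2\geq2r$ we get
\begin{equation}\label{dominate}
3e^{\psi-1/2}\geq3b\Big(\frac12+\frac{c}{3b}+\frac{r^2}{6}\Big)\geq a+b+c.
\end{equation}
A jump $Y_\lambda$ at a positive time adds exactly $\lambda/3$ to $\psi$. Between
jumps,
\[
\psi'=\frac ab-\frac{ac}{3b^2}+\frac{ac}{3b^2}-\frac{a^3}{3b^3}
=r-\frac{r^3}{3}=\frac23-h(r),\qquad h(r)=\frac{(r-1)^2(r+2)}{3}\geq0.
\]
At small times $\psi$ equals $\psi_0(\theta)=\ln\theta+1/(6\theta^2)$. The
function $r-r^3/3$ decreases for $r\geq1$, so (\ref{ratio}) gives
$\psi'\leq1/\theta-1/(3\theta^3)=\psi_0'$ for $\theta\leq1$. Apart from the
contribution of the jumps, $\psi$ is thus at most $\psi_0(1)=1/6$ at time $1$.

Let $\Delta(T)=\int_1^Th(r(\theta))\,d\theta$ for $T\geq1$, and $\Delta(T)=0$
otherwise. If $T_j\geq1$, then
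\[
\psi(a_j,b_j,c_j)\leq\frac16+\frac{T_j}{3}+\frac23(T_j-1)-\Delta(T_j)
=T_j-\frac12-\Delta(T_j).
\]
Together with (\ref{dominate}), this gives
\begin{equation}\label{key}
S_je^{-T_j}\leq\frac3e\,e^{-\Delta(T_j)}\quad\text{if }T_j\geq1,\qquad\qquad
S_j\leq3\quad\text{if }T_j<1.
\end{equation}
The second bound follows from the first one, applied to the blocks $1,\ldots,j$
followed by one block of length $1-T_j$.

\textit{Step 4: summation.} Summing by parts and using (\ref{key}), we find
\begin{equation}\label{parts}
\sum_j(S_j-S_{j-1})e^{-T_j}
=S_Je^{-z}-1+\sum_jS_{j-1}\big(e^{-T_{j-1}}-e^{-T_j}\big)\leq\frac{3z}{e}+5.
\end{equation}
Indeed, the terms with $T_{j-1}<1$ add up to at most $3$, and every other term is
at most $3\lambda_j/e$.

It remains to bound the terms $\lambda_j(S_j-S_{j-1})e^{-T_j}$ of (\ref{target}).
Those with $\lambda_j<\varepsilon$ sum to at most $\varepsilon$ times the bound
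in (\ref{parts}). Call the other blocks \textit{long}. By (\ref{crude}) and
(\ref{key}), the term of a long block is at most $3C_0e^{-\Delta(T_{j-1})}$,
where $C_0=\max_{\lambda\geq0}\lambda(1+\lambda)^3e^{-\lambda}$.

At most $1+1/\varepsilon$ long blocks start before time $1$. Every other long
block increases $\Delta$ by at least
\[
\eta=\min_{\substack{a,b,c\geq0\\ a+b+c=1}}\ \int_{\varepsilon/2}^{\varepsilon}
h\Big(\frac{a+c\theta}{b+a\theta+c\theta^2/2}\Big)\,d\theta,
\]
because $r$ is unaffected by rescaling the state. The integral is continuous in
$(a,b,c)$. It is also positive, since $h$ vanishes on $[0,\infty)$ only at $1$
and no nonzero polynomial agrees with its derivative on an interval. Hence
$\eta>0$, and the long blocks contribute at most
\[
3C_0\Big(1+\frac1\varepsilon+\frac1{1-e^{-\eta}}\Big),
\]
which depends only on $\varepsilon$. So (\ref{target}) is at most
$\big((1+\varepsilon)3z/e+C_\varepsilon\big)e^z$.\done

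\end{document}
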